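\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathbb G}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Spectral convergence of empirical graph Laplacians\\ inside the essential spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the graph Laplacian built from $n$ independent samples and a fixed, possibly discontinuous, kernel. The classical convergence theorems exclude the essential spectrum of the continuous operator, although this is where almost all of the $n$ eigenvalues accumulate. We determine the limit there, on the scale of individual eigenvalues. Around almost every regular energy, the Laplacian converges in law, in the norm resolvent sense, to an explicit random operator on a Poisson process. Its eigenvectors concentrate on a bounded number of sample points. For neighborhood graphs, under a mild geometric condition, they are not Dirac masses: their $M$-th largest entry has exact order $1/M$.
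\end{abstract}

\section{Introduction}

Spectral methods in data analysis start from points $X_1,\dots,X_n$, drawn independently from a measure $\mu$, and a symmetric kernel $k\ge0$. They use the eigenvectors of a graph Laplacian such as
\[
(L_nu)_i=\sum_{j=1}^nk(X_i,X_j)(u_i-u_j).
\]
The continuous counterpart of $L_n/n$ is $Uf(x)=\int k(x,y)(f(x)-f(y))\,d\mu(y)$. This is a compact perturbation of multiplication by the degree function, so its essential spectrum is the essential range of that function.

Koltchinskii and Gin\'e \cite{KG} proved spectral convergence for Hilbert--Schmidt operators. Von Luxburg, Belkin and Bousquet \cite{vLBB} treated $U$ for continuous positive kernels. Dias \cite{D} allowed discontinuous kernels, and worked with the symmetrized normalization studied in \cite{DT}. Divol \cite{Di} obtained relative eigenvalue bounds on very general spaces. The last three results are restricted to eigenvalues outside the essential spectrum. However, only boundedly many eigenvalues of $L_n/n$ stay at a fixed distance from that set.

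For the remaining eigenvalues, \cite{vLBB} constructs approximate eigenvectors concentrated near a point. The tutorial \cite{vL} describes the eigenvectors above the minimal degree as being close to zero in all coordinates but one. Localization of Laplacian eigenvectors has also been studied numerically \cite{HN,SD}. We know of no limit theorem for individual eigenvalues and eigenvectors in the interior of the essential spectrum, even for smooth kernels.

We prove such a theorem, for $L_n$ and for the symmetrized Laplacian of \cite{D}. Near an energy $nE$, the relevant vertices are those whose degree is $nE+O(1)$. They converge to a Poisson process over a level set of the degree function. All the other vertices together replace $k$ by a deterministic effective kernel (Theorem \ref{thm:K}). The Laplacian converges to the resulting operator on the Poisson process (Theorem \ref{thm:main}). Its eigenvectors are localized, which confirms that they are of no use for clustering. On the other hand, the description by Dirac masses is in general false (Theorems \ref{thm:vec} and \ref{thm:man}).

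The closest earlier result is that of Aizenman, Shamis and Warzel \cite{ASW}. They study a rank one perturbation of an i.i.d.\ diagonal matrix, and obtain \v Seba statistics \cite{Se} with eigenvectors in $\ell^2\setminus\ell^1$. We borrow their separation into near and far vertices. Our limit operator extends theirs to arbitrary rank. Two new difficulties arise. The diagonal entries are strongly dependent, with fluctuations $\sqrt n$ times larger than their spacing. Also, the perturbation has infinite rank and need not be of trace class, so there is no scalar characteristic equation. In the language of \cite{MPZ}, we obtain the bulk local statistics of a Euclidean random matrix. They differ from the GOE statistics of Erd\H os--R\'enyi Laplacians \cite{HL}; see Remark \ref{rem:gap}.

\section{Definitions and statement of results}

Let $(\X,d)$ be a compact metric space with a Borel probability measure $\mu$. Let $X_1,\dots,X_n$ be independent with law $\mu$, and let $\mu_n$ be their empirical measure. For a symmetric Borel kernel $k$ put
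\[
d_\mu(x)=\int k(x,y)\,d\mu(y),\quad d_{n,\mu}(x)=\int k(x,y)\,d\mu_n(y),\quad k_\delta(x;y)=\sup_{x'\in B_\delta(x)}|k(x,y)-k(x',y)|.
\]
The letters $C,c$ denote positive constants which may change from line to line and never depend on $n$. We write $\br t=1+|t|$. We assume, for some $q>0$ and all $x\in\X$, $\delta\in(0,1]$, that
\begin{gather}
0\le k\le C\ \text{ and }\ k(x,x)\text{ does not depend on }x,\tag{UB}\\
\inf d_\mu>0,\tag{LB}\\
\textstyle\int k_\delta(x;y)\,d\mu(y)\le C\delta,\tag{C}\\
\X\text{ is covered by }C\delta^{-q}\text{ balls of radius }\delta.\tag{N}
\end{gather}
Apart from the normalization on the diagonal, these are the assumptions of \cite[Theorem 3]{D} with a linear modulus of continuity.

We treat two models together. In the \emph{unnormalized} model, $h=h_n=k$. In the \emph{symmetrized} model,
\[
h(x,y)=\frac{k(x,y)}2\Big(\frac1{d_\mu(x)}+\frac1{d_\mu(y)}\Big),
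\]
and $h_n$ is given by the same formula with $d_{n,\mu}$. The event $\inf d_{n,\mu}=0$ has vanishing probability, and any convention may be used on it. In both models put
\begin{gather*}
m(x)=\int h(x,y)\,d\mu(y),\qquad m_n(x)=\int h_n(x,y)\,d\mu_n(y),\qquad h_x=h(x,\cdot),\\
Tf(x)=\int h_xf\,d\mu,\qquad Uf=mf-Tf,\qquad (L_nu)_i=\sum_jh_n(X_i,X_j)(u_i-u_j).
\end{gather*}
The first order effect of a sample point $y$ on $nm_n(x)$ is described by a kernel $\psi$. In the unnormalized model $\psi=k$, and in the symmetrized model
\[
\psi(x,y)=m(x)+\frac{k(x,y)}{2d_\mu(y)}-\int\frac{k(x,z)k(z,y)}{2d_\mu(z)^2}\,d\mu(z).
\]
In both cases $\int\psi(x,y)\,d\mu(y)=m(x)$. In the unnormalized model with integer valued $k$, let $\G=\Z$ and $\G^\perp=2\pi\Z$. Otherwise let $\G=\R$ and $\G^\perp=\{0\}$. Accordingly, $\lambda_\G$ is counting measure or Lebesgue measure.

\begin{definition}
An energy $E\in\R$ is \emph{regular} if $\Sigma=\{m=E\}$ carries a finite measure $\nu\neq0$ such that the following hold for some $\tau,\beta\in(0,1]$.
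\begin{enumerate}
\item[(R1)] There is a Lipschitz homeomorphism $\Phi:[-\tau,\tau]\times\Sigma\to\{|m-E|\le\tau\}$ with $\Phi(0,\sigma)=\sigma$ and $m(\Phi(s,\sigma))=E+s$. In these coordinates $d\mu=J\,ds\,d\nu$, with $|J-1|\le C|s|^\beta$.
\item[(R2)] The oscillation $\osc_\delta k(\sigma,\sigma')$ of $k$ on $B_\delta(\sigma)\times B_\delta(\sigma')$ satisfies $\iint\osc_\delta k\,d\nu\,d\nu\le C\delta^\beta$.
\item[(R3)] No function $\psi(\sigma,\cdot)$ with $\sigma\in\Sigma$ is $\mu$-a.e.\ constant. For $\nu\otimes\nu$-a.e.\ $(\sigma,\sigma')$, the function $\theta\psi(\sigma,\cdot)+\theta'\psi(\sigma',\cdot)$ is a.e.\ constant modulo $2\pi$ only if $\theta,\theta'\in\G^\perp$.
\end{enumerate}
\end{definition}

We fix such data for each regular energy. In the standard examples, every regular value of $m$ in its range is a regular energy (Theorem \ref{thm:man}).

For $\kappa>0$ write $I_M=[-M,\kappa M]$. Let $\X_w=\{m-E\notin I_w\}$, and let $U_w$ be the compression of $U-E$ to $L^2(\X_w,\mu)$. When $U_w$ is invertible, put
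\[
K_w(x,y)=h(x,y)+\br{U_w^{-1}h_x,h_y}_{L^2(\X_w)},\qquad x,y\in\X.
\]

\begin{thm}\label{thm:K}
There is a Lebesgue null set $\mathcal E$, consisting of eigenvalues of $U$ on $L^1(\mu)$, with the following property. Let $E\notin\mathcal E$ be regular, and let $\kappa$ avoid a discrete subset of $(0,\infty)$ depending on $E$. Then $U_w$ is invertible for small $w$, and
\[
K(\sigma,\sigma')=\lim_{w\to0}K_w(\sigma,\sigma')
\]
exists for all $\sigma,\sigma'$ in a subset of $\Sigma$ of full measure.
\end{thm}

From now on $E$ and $\kappa$ are as in Theorem \ref{thm:K}. The parameter $\kappa$ serves only to avoid a pole of $K$. Put
\[
A_n=L_n-\lfloor nE\rfloor,\qquad t_i=nm_n(X_i)-\lfloor nE\rfloor.
\]
Let $\Pi$ be a Poisson process on $\G\times\Sigma$ with intensity $\lambda_\G\otimes\nu$. For any locally finite configuration $\{(t_i,\sigma_i)\}$, and in particular for $\Pi$, define the finite matrices
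\begin{equation}\label{eq:Hj}
H_j=\big(t_i\delta_{il}-K(\sigma_i,\sigma_l)\big)_{t_i,t_l\in I_{2^j}}.
\end{equation}
Let $G_j$ be $(H_j-\ii)^{-1}$, extended by zero to the other points.

\begin{thm}\label{thm:main}
\begin{enumerate}
\item Almost surely there is a self-adjoint operator $H$ on $\ell^2(\Pi)$, with compact resolvent, such that $G_j\to(H-\ii)^{-1}$ in norm.
\item One can couple $\Pi$ with a sample of each size $n$, and identify $\{1,\dots,n\}$ with a subset of $\Pi$, so that
\[
\big\|(A_n-\ii)^{-1}\oplus0-(H-\ii)^{-1}\big\|\longrightarrow0\quad\text{in probability}.
\]
The vertex identified with a given point $(t,\sigma)\in\Pi$ satisfies $(t_i,X_i)\to(t,\sigma)$.
\item The point process of eigenvalues of $A_n$ converges in law to that of $H$. In the coupling, for each $M$, the unit eigenvectors of $A_n$ with eigenvalue in $[-M,M]$ are all within $o_\PP(1)$ of unit eigenvectors of $H$ with eigenvalue in $[-M,M]$.
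\end{enumerate}
\end{thm}

Let $u_1^*\ge u_2^*\ge\cdots$ denote the ordered moduli of the entries of a vector $u$.

\begin{thm}\label{thm:vec}
\begin{enumerate}
\item Almost surely every eigenvector $u$ of $H$ satisfies $\sup_MMu_M^*<\infty$.
\item Suppose that $k$ is continuous at the points of the diagonal. Suppose also that $K(\cdot,\sigma_1),\dots,K(\cdot,\sigma_p)$ are linearly independent in $L^2(\nu)$ for every $p$ and a.e.\ $(\sigma_1,\dots,\sigma_p)$; when $\G=\R$, the case $p=1$ suffices. Then almost surely every eigenvector of $H$ satisfies $\inf_MMu_M^*>0$. Consequently, for each $M$,
\[
\lim_{\epsilon\to0}\limsup_n\PP\big(A_n\text{ has a unit eigenvector with eigenvalue in }[-M,M]\text{ and }u_1^*>1-\epsilon\big)=0.
\]
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:man}
Let $\X$ be a closed connected Riemannian manifold of dimension at least two, and let $\mu$ have a smooth positive density. Consider one of the following kernels.
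\begin{enumerate}
\item[(a)] In either model, $k(x,y)=\varphi(d(x,y)^2)1_{d(x,y)<r}$, where $6r$ is less than the injectivity radius. Here $\varphi\equiv1$, or $\varphi$ is smooth, positive and strictly decreasing on $[0,r^2]$.
\item[(b)] In the unnormalized model, a Gaussian kernel of a smooth embedding in Euclidean space.
\end{enumerate}
Then:
\begin{enumerate}
\item Every regular value of $m$ in its range is a regular energy. Thus Theorem \ref{thm:main} holds at almost every point of the essential spectrum of $U$.
\item Suppose $\nabla m\ne0$ a.e. For every $\epsilon>0$ there is $M$ such that the following holds for large $n$ with probability at least $1-\epsilon$. In any orthonormal eigenbasis of $L_n$, all but $\epsilon n$ vectors have $\sum_{j\le M}(u_j^*)^2\ge1-\epsilon$.
\item In case (a), suppose that each component of $\Sigma$ has diameter greater than $2r$, and that no sphere $\partial B_r(\sigma)$, $\sigma\in\Sigma$, has contact of infinite order with $\Sigma$. Then the hypotheses of Theorem \ref{thm:vec}(2) hold.
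\end{enumerate}
\end{thm}

\begin{remark}
For an explicit example, take the combinatorial Laplacian of the $r$-neighborhood graph on $\R^2/\Z^2$, with density $1+\frac12\cos2\pi x_1$ and $r<1/12$. Each interior level set of the degree is a pair of closed geodesics, so all three parts of Theorem \ref{thm:man} apply.

We make no claim at critical values of $m$ or on $\mathcal E$. For the kernels (b) we do not decide whether $K(\cdot,\sigma)$ can vanish.
\end{remark}

\section{Functional analysis preliminaries}

This section constructs $K$. The scheme is that of stationary scattering theory for the Friedrichs--Faddeev model, including the use of a determinant to control the exceptional set; see \cite{Y}. We use a function space suited to discontinuous kernels.

By (C), $d_\mu$ is Lipschitz. Hence $h$ and $\psi$ are bounded, satisfy (C) and (R2), and are Lipschitz along the diagonal. Fix a regular $E$, and put $s=m-E$, $\mathcal N=\{|s|\le\tau\}$ and $b=\beta/10$. Let $\sigma(x)$ be the second coordinate of $\Phi^{-1}(x)$. Define
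\[
\cH=L^2(\Sigma,\nu)\oplus L^2(\X,|s|^{-1-b}\mu),\qquad\iota(g^0,g^1)=1_{\mathcal N}\,g^0\circ\sigma+g^1\in L^2(\mu).
\]
The map $\iota$ is bounded. It is injective because $|s|^{-1-b}$ is not integrable at $0$. We therefore regard elements of $\cH$ as functions on $\X$ with a trace $\Gamma g=g^0$.

\begin{lemma}\label{lem:H}
\begin{enumerate}
\item $T=\iota\mathbf h\iota^*$ for a real self-adjoint Hilbert--Schmidt operator $\mathbf h$ on $\cH$.
\item For a.e.\ $\sigma$ we have $h_\sigma\in\cH$ and $\Gamma h_\sigma=h_\sigma|_\Sigma$. The function $\phi(\sigma)=1+\|h_\sigma\|_\cH$ belongs to $L^4(\nu)$.
\item If $P$ averages the variable $\sigma$ over the cells of a finite partition of $\Sigma$ into sets of diameter less than $\delta$, then $\int\|h_\sigma-(Ph)_\sigma\|_\cH^2\,d\nu\le C\delta^c$.
\item The function $e_w(\sigma)=\sup_{a\in I_w}\|1_{\X_w}(h_{\Phi(a,\sigma)}-h_\sigma)\|_\cH$ satisfies $\|e_w\|_{L^4(\nu)}\le Cw^c$.
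\end{enumerate}
\end{lemma}

\begin{proof}
For $a\le\min(a',\tau)$, conditions (R2) and (C) give
\begin{equation}\label{eq:basic}
\int_\Sigma\int_{|s(y)|\le a'}\sup_{|v|\le a}|h_{\Phi(v,\sigma)}(y)-h_\sigma(y)|^2\,d\mu(y)\,d\nu(\sigma)\le C\min\big((a')^{1+\beta},a\big)\le Ca'a^{\beta/2}.
\end{equation}
For the last inequality, distinguish $a'\le\sqrt a$ from $a'>\sqrt a$.

\textit{2.} Put $h^1_\sigma(y)=h_\sigma(y)-1_{\mathcal N}(y)h_\sigma(\sigma(y))$. Summing over dyadic $a\le1$,
\[
\|h^1_\sigma\|_\cH^2\le C+C\sum_aa^{-b}\int\osc_{Ca}h(\sigma,\sigma')\,d\nu(\sigma').
\]
The integral is a bounded function of $\sigma$ with mean $O(a^\beta)$. Its $L^2$ norm is thus $O(a^{\beta/2})$, and the series converges in $L^2(\nu)$.

\textit{1.} We must show that $h\in\cH\otimes\cH$. Its four components are $h|_{\Sigma\times\Sigma}$, the function $h^1_\sigma(y)$, its transpose, and a symmetric function $h^{11}$. The last one is bounded, and for $x\in\mathcal N$ it equals
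\[
h(x,y)-h(\sigma(x),y)-1_{\mathcal N}(y)\big[h(x,\sigma(y))-h(\sigma(x),\sigma(y))\big].
\]
By \eqref{eq:basic} and (R2), the integral of its square over $\{|s(x)|\le a,\ |s(y)|\le a'\}$ is at most $Ca^{1+\beta/2}a'$. After multiplication by $(aa')^{-1-b}$, this is summable over dyadic $a\le a'$.

\textit{3.} The traces contribute $C\delta^\beta$. In the second component, the region $|s|\le a$ contributes $Ca^{\beta-b}$, and its complement contributes $Ca^{-1-b}(\delta+\delta^\beta)$. Take $a=\delta^{\beta/2}$.

\textit{4.} Summing \eqref{eq:basic} over dyadic $a'\ge cw$ gives $\int e_w^2\,d\nu\le Cw^{\beta/2-b}$. Moreover $e_w^2\le Cw^{-b}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:K}]
For $f,g\in\cH$ consider the measure $\varrho_{f,g}=f\bar g\,d\mu-1_{\mathcal N}f^0\overline{g^0}\,ds\,d\nu$. By (R1) and Cauchy--Schwarz,
\[
\int|s|^{-1-b/4}\,d|\varrho_{f,g}|\le C\|f\|_\cH\|g\|_\cH.
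\]
So $\br{\mathbf pf,g}=\int s^{-1}d\varrho_{f,g}$ defines a bounded self-adjoint operator. The same bound gives, in operator norm,
\begin{align*}
\iota^*(s-\zeta)^{-1}\iota&\longrightarrow\mathbf r_+:=\mathbf p+\ii\pi\Gamma^*\Gamma&&\text{as $\zeta\to0$ nontangentially, }\operatorname{Im}\zeta>0,\\
\mathbf r_w:=\iota^*1_{\X_w}s^{-1}\iota&=\mathbf r_0+O(w^{b/4}),&&\mathbf r_0:=\mathbf p-(\log\kappa)\Gamma^*\Gamma.
\end{align*}
Let $\mathcal E$ be the set of regular energies at which $1-\mathbf h\mathbf r_+$ is not invertible.

If $E\in\mathcal E$, compactness gives $g\ne0$ with $g=\mathbf h\mathbf r_+g$. Then $\br{\mathbf r_+g,g}$ is real, so $\Gamma g=0$. Hence $f=g/s\in L^1(\mu)$, and $g=\lim_{\epsilon\to0}T(g/(s-\ii\epsilon))=Tf$. This says that $Uf=Ef$.

The regularized determinant $\det_2(1-T(m-z)^{-1})$ is analytic in the upper half plane, and has no zeros there because $U$ is self-adjoint. It equals $\det_2(1-\mathbf h\iota^*(m-z)^{-1}\iota)$, so it has nontangential limit $0$ on $\mathcal E$. By the Lusin--Privalov theorem, a nonzero analytic function has nontangential limit $0$ only on a null set.

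Let $E\notin\mathcal E$. The family $1-\mathbf h(\mathbf p+\theta\Gamma^*\Gamma)$ is invertible at $\theta=\ii\pi$. By the analytic Fredholm theorem it is invertible outside a discrete set, and we take $-\log\kappa$ outside this set. Then $(1-\mathbf h\mathbf r_w)^{-1}$ is bounded uniformly for small $w$. With $\iota_w=1_{\X_w}\iota$ we get
\[
U_w^{-1}=s^{-1}+s^{-1}\iota_w(1-\mathbf h\mathbf r_w)^{-1}\mathbf h\iota_w^*s^{-1}.
\]
Therefore
\begin{equation}\label{eq:Uw}
\|U_w^{-1}\|\le Cw^{-2},\qquad\iota_w^*U_w^{-1}\iota_w=\Theta+O(w^{b/4}),\qquad\Theta:=\mathbf r_0(1-\mathbf h\mathbf r_0)^{-1}.
\end{equation}
This proves the theorem, with
\begin{equation}\label{eq:K}
K(\sigma,\sigma')=h(\sigma,\sigma')+\br{\Theta h_\sigma,h_{\sigma'}}_\cH,\qquad|K(\sigma,\sigma')|\le C\phi(\sigma)\phi(\sigma').
\end{equation}
\end{proof}

\begin{lemma}\label{lem:Kw}
There are functions $D_w$ on $\Sigma^2$ and $D'_w$ on $\Sigma$, with $L^2$ norms at most $Cw^c$, such that for $x,y\notin\X_w$
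\[
|K_w(x,y)-K(\sigma(x),\sigma(y))|\le D_w(\sigma(x),\sigma(y)),\qquad|K_w(x,x)-K(\sigma(x),\sigma(x))|\le D_w'(\sigma(x)).
\]
\end{lemma}

\begin{proof}
On $\X_w$, the function $h_x$ agrees with $h_{\sigma(x)}+1_{\X_w}(h_x-h_{\sigma(x)})\in\cH$. Put $f=e_w+w^{b/4}\phi$ and $g=e_w+\phi$. By \eqref{eq:Uw}, the inner products in $K_w$ and $K$ differ by at most $C(f\otimes g+g\otimes f)$. By Lemma \ref{lem:H}, $\|f\|_4\le Cw^c$ and $\|g\|_4\le C$. The terms $h$ differ by at most $\osc_{Cw}h$, and by at most $Cw$ when $x=y$.
\end{proof}

\section{Local convergence of the degrees}

From now on let
\[
w=n^{-1/20},\qquad\epsilon_n=\sqrt{\log n/n},\qquad\Xi_n=\{(t_i,\sigma(X_i)):X_i\notin\X_w\}.
\]
We show that $\Xi_n$ converges to $\Pi$ and is evenly distributed on all larger scales. The first lemma is the bracketing argument of \cite[Section 5]{D}.

\begin{lemma}\label{lem:unif}
Let $f,g$ be kernels bounded by $C$, with $\int(f_\delta+g_\delta)(x;z)\,d\mu(z)\le C\sqrt\delta$, and let $|\chi|\le C$. These functions may depend on $n$. With probability tending to one,
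\[
\sup_{x,y}\Big|\int f(x,z)g(y,z)\chi(z)\,d(\mu_n-\mu)(z)\Big|\le C\epsilon_n.
\]
In particular $\|d_{n,\mu}-d_\mu\|_\infty+\|h_n-h\|_\infty+\|m_n-m\|_\infty\le C\epsilon_n$.
\end{lemma}

\begin{proof}
Take a $1/n$-net with $Cn^q$ points. Hoeffding's inequality gives the bound for $x,y$ in the net. It also gives $\int(f_{1/n}+g_{1/n})(x;z)\,d\mu_n(z)\le C\epsilon_n$ for $x$ in the net, which controls the passage to general points.
\end{proof}

Define $Q_n(x)=nm_n(x)-\sum_j\psi(x,X_j)$. It vanishes in the unnormalized model.

\begin{lemma}\label{lem:Q}
We have $\|Q_n\|_\infty=O_\PP(1)$, and $\sup_{d(x,x')<\delta}|Q_n(x)-Q_n(x')|\to0$ in probability as $n\to\infty$ and then $\delta\to0$. Adding a fixed number of points to the sample changes $Q_n$ by $o_\PP(1)$ in the uniform norm, uniformly in the added points.
\end{lemma}

\begin{proof}
Put $e=d_{n,\mu}-d_\mu$ and $f(x,y)=k(x,y)/2d_\mu(y)^2$. Expanding $1/d_{n,\mu}$ to second order gives $Q_n=Q''-Q'$, where
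\[
Q'(x)=n\iint f(x,y)k(y,z)\,d(\mu_n-\mu)(y)\,d(\mu_n-\mu)(z),\qquad Q''(x)=n\int f(x,\cdot)\frac{e^2}{d_{n,\mu}}\,d\mu_n.
\]
For $d(x,x')<\delta$ let $\Delta=|k(x,\cdot)-k(x',\cdot)|$. By (C) and a finite net, $\int\Delta\,d\mu_n\le C\delta+o_\PP(1)$ uniformly in $x,x'$. Also $\E\int n^2e^4\,d\mu_n\le C$. Cauchy--Schwarz gives the first two assertions for $Q''$.

Next, $Q'(x)-Q'(x')=n^{-1}\sum_{i,j}\Psi(X_i,X_j)$, where $\Psi$ is centered in each variable and $|\Psi(y,z)|\le C(\Delta(y)+\delta)$. The sum over $i\ne j$ is four times the average, over all subsets $S$ of the indices, of the sum over $i\in S$, $j\notin S$. Apply the Marcinkiewicz--Zygmund inequality in each of these two independent groups, and bound the diagonal terms directly. For $p\ge2$ this gives
\[
\|Q'(x)-Q'(x')\|_{L^p}\le C_p\Big\|\Big(\int(\Delta+\delta)^2d\mu_n\Big)^{1/2}\Big\|_{L^p}\le C_p(\delta+1/n)^{1/2}.
\]
In the same way $\|Q'(x)\|_{L^p}\le C_p$. Take $p>2q$ and chain along nets of mesh $2^{-j}\ge1/n$. Since $\sum_j2^{jq/p-j/2}<\infty$, the two assertions hold for $Q'$ on the finest net. On a ball of radius $2/n$ around a net point $x$, the oscillation of $Q'$ is at most
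\[
Cn\|e\|_\infty\int k_{2/n}(x;\cdot)\,d(\mu_n+\mu).
\]
By Bernstein's inequality this is $O_\PP(\epsilon_n\log n)$, uniformly over the net.

Finally, adding a point $y$ adds $\delta_y-\mu$ to $n(\mu_n-\mu)$. By Lemma \ref{lem:unif}, this changes $Q'$ by $O(\epsilon_n)$. It changes $e$ by $O(1/n)$, and so changes $Q''$ by $O(\epsilon_n)$.
\end{proof}

We now follow the degree along a curve transversal to $\Sigma$. Fix an integer $p\ge1$ and put $N=nw$. For $\sigma\in\Sigma$ and $u\in I_N$ let $x_u=\Phi(u/n,\sigma)$ and
\[
S_\sigma(u)=\sum_{j>p}\psi(x_u,X_j)-\lfloor nE\rfloor=u+W(u)+O(1),
\]
where $W=S_\sigma-\E S_\sigma$. Let $\Lambda_\sigma(B)=|\{u\in I_N:S_\sigma(u)\in B\}|$ be the occupation measure of $S_\sigma$.

\begin{lemma}\label{lem:occ}
For large $n$, the first two estimates below hold uniformly in $\sigma$ and $t$.
\begin{enumerate}
\item $\E\Lambda_\sigma([t,t+1])^l\le C_l$ for all integers $l\ge1$.
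\item If $B$ is an interval with endpoints $0$ and $t$, then $\|\Lambda_\sigma(B)-|B\cap I_N|\|_{L^2}\le C\br t^{5/6}$.
\item The measure $\Lambda(dt\,d\sigma)=\Lambda_\sigma(dt)\nu(d\sigma)$ converges vaguely in probability to $\lambda_\G\otimes\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variance $v(x)$ of $\psi(x,X_1)$ is Lipschitz in $x$ and positive on $\Sigma$, so $v(x_u)\ge c$. By (C), $W(u)-W(u')$ has variance at most $C|u-u'|$. We claim that for $y\ge0$
\begin{equation}\label{eq:anti}
\PP\big(S_\sigma(u)\in[t,t+1],\ |W(u)-W(u')|\ge y\big)\le\frac C{\sqrt n}\exp\Big(-\frac{c|u-t|}{\sqrt n}-\frac{cy}{\br{u-u'}^{1/2}}\Big).
\end{equation}
Split the sample into three nearly equal blocks. On the event, some block contributes at least $(|u-t|-C)/3$ in modulus to $W(u)$. Some block contributes at least $y/3$ in modulus to $W(u)-W(u')$. By Bernstein's inequality and Cauchy--Schwarz, the probability of these two facts is bounded by $C$ times the exponential in \eqref{eq:anti}. At least one block remains. Conditionally on the others, its sum must lie in a given unit interval. By the Berry--Esseen theorem this has probability at most $C/\sqrt n$, which proves \eqref{eq:anti}.

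\textit{1.} For $l=1$, integrate \eqref{eq:anti} with $y=0$. For $l\ge2$, single out in an $l$-tuple the point farthest from the first one. This gives
\[
\Lambda_\sigma([t,t+1])^l\le C_l\iint|u-u'|^{l-2}1\{S_\sigma(u),S_\sigma(u')\in[t,t+1]\}\,du\,du'.
\]
The indicator forces $|W(u)-W(u')|\ge|u-u'|-C$, so \eqref{eq:anti} applies.

\textit{2.} By the first part we may suppose $|t|\ge1$ and disregard the endpoints. If $|t|\ge n^{2/3}$, the norm is at most
\[
\int_{I_N}\PP\big(|W(u)|+C\ge\operatorname{dist}(u,\partial B)\big)^{1/2}du\le C\sqrt n\le C|t|^{3/4}.
\]
Let $|t|<n^{2/3}$, so that $B$ lies in $I_N$ at distance at least $cN$ from its ends. For standardized sums of $n$ bounded i.i.d.\ variables with variance bounded below, the distribution function at $y$ is within $Cn^{-1/2}\br y^{-3}$ of the Gaussian one $\mathfrak N(y)$ \cite[Chapter V]{Pe}. As $v(x_u)=v(\sigma)+O(|u|/n)$,
\[
\PP(S_\sigma(u)\le t)=\mathfrak N\Big(\frac{t-u}{\sqrt{nv(\sigma)}}\Big)+O\Big(\Big(\frac1{\sqrt n}+\frac{|u|}n\Big)\Big\langle\frac{t-u}{\sqrt n}\Big\rangle^{-3}\Big).
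\]
Subtracting the same formula at $0$ and integrating in $u$, we obtain
\[
\E\Lambda_\sigma(B)=|t|+O(1+|t|/\sqrt n)=|t|+O(|t|^{1/4}).
\]
Now suppose $S_\sigma(u)\in B$. The points $u'$ with $S_\sigma(u')\in B$ and $|W(u')-W(u)|\le|t|^{2/3}$ lie in an interval of length $|t|+C|t|^{2/3}$. Any other $u'$ with $S_\sigma(u')\in B$ satisfies
\[
|W(u')-W(u)|\ge\max(|t|^{2/3},|u-u'|-|t|-C).
\]
By \eqref{eq:anti}, such pairs $(u,u')$ have bounded expected area. Hence $\E\Lambda_\sigma(B)^2\le(|t|+C|t|^{2/3})\E\Lambda_\sigma(B)+C$, and $\E(\Lambda_\sigma(B)-|t|)^2\le C|t|^{5/3}$.

\textit{3.} Fix a pair $(\sigma,\sigma')$ as in (R3) and $f\in C_c(\R)$. The steps of $(S_\sigma(u),S_{\sigma'}(u'))$ are bounded, and converge in $L^2$ to $(\psi(\sigma,X_1),\psi(\sigma',X_1))$ uniformly in $u,u'\in I_N$. By (R3) the limit has an invertible covariance; let $\mathfrak g$ be the corresponding centered Gaussian density. For large $n$, the characteristic functions of the steps have modulus at most $e^{-c|\theta|^2}$ near $0$. Their moduli stay uniformly below $1$ on compact sets avoiding $(\G^\perp)^2$. Fourier inversion and dominated convergence, as in the local limit theorems of Gnedenko and Stone \cite{St}, give
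\[
n\,\E f(S_\sigma(a\sqrt n))f(S_{\sigma'}(a'\sqrt n))\longrightarrow\lambda_\G(f)^2\,\mathfrak g(a,a').
\]
(When $\G=\R$, one first treats test functions with compactly supported Fourier transform, and then approximates from above and below.) The bound near $0$ also shows that a sum of half of the steps lies in any unit square with probability at most $C/n$. Splitting into two blocks as above, we see that the left side is at most $Ce^{-c(|a|+|a'|)}$. Integration in $a,a'$ gives $\E\Lambda_\sigma(f)\Lambda_{\sigma'}(f)\to\lambda_\G(f)^2$. Likewise $\E\Lambda_\sigma(f)\to\lambda_\G(f)$ for a.e.\ $\sigma$. By the first part and bounded convergence, $\Lambda(f\otimes g)\to\lambda_\G(f)\nu(g)$ in $L^2$ for every $g\in C(\Sigma)$.
\end{proof}

\begin{definition}
Let $c_0=\beta/40$. A random configuration $\Xi=\{(t_i,\sigma_i)\}$ in $\R\times\Sigma$ is \emph{admissible} with constant $C$ if the following hold for some $N\in[1,\infty]$. For unit intervals $B,B'$ and Borel functions $F\ge0$,
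\begin{equation}\tag{M1}
\E\sum_{t_i\in B}F(\sigma_i)\le C\int F\,d\nu,\qquad\E\sum_{i\ne l,\ t_i\in B,\ t_l\in B'}F(\sigma_i,\sigma_l)\le C\iint F\,d\nu\,d\nu.
\end{equation}
For intervals $B$ with endpoints $0$ and $t$, and Borel sets $\Omega\subset\Sigma$,
\begin{equation}\tag{M2}
\E\big|\Xi(B\times\Omega)-|B\cap I_N|\,\nu(\Omega)\big|\le C\br t^{1-c_0}.
\end{equation}
\end{definition}

The process $\Pi$ is admissible with $N=\infty$. Moving all the $t_i$ by a bounded amount preserves admissibility.

\begin{prop}\label{prop:pp}
For every $\epsilon>0$ and large $n$, the configuration $\Xi_n$ agrees with probability at least $1-\epsilon$ with an admissible one, whose constant does not depend on $n$. Moreover $\Xi_n\to\Pi$ in law.
\end{prop}

\begin{proof}
We have $t_i=\sum_j\psi(X_i,X_j)-\lfloor nE\rfloor+Q_n(X_i)$. By Lemma \ref{lem:Q}, we may truncate $Q_n$ at a fixed large level. Given $X_a=x_a=\Phi(u_a/n,\sigma_a)$ for $a\le p$,
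\begin{equation}\label{eq:ta}
t_a=S_{\sigma_a}(u_a)+\sum_{l\le p}\psi(x_a,x_l)+Q_n(x_a)=S_{\sigma_a}(u_a)+O(1).
\end{equation}
Also $n\,d\mu(x_a)=(1+O(w^\beta))\,du_a\,d\nu(\sigma_a)$. So (M1) follows from Lemma \ref{lem:occ}(1) and Cauchy--Schwarz.

For (M2) put $Y=\Xi_n(B\times\Omega)$ and $y=|B\cap I_N|\nu(\Omega)$. Since $y\le C\min(|t|,n)$, we have $yw^\beta\le C\br t^{1-2c_0}$. Using \eqref{eq:ta} with $p=1,2$ and Lemma \ref{lem:occ}(1),(2),
\[
\E Y=y+O(\br t^{1-2c_0}),\qquad\E Y(Y-1)\le y^2+C\br t^{2-2c_0}.
\]
Hence $\E(Y-y)^2\le C\br t^{2-2c_0}$.

Let $F\in C_c(\R\times\Sigma)$ with $0\le F\le1$. We show that the expected sum of $\prod_{a\le p}F(t_{i_a},\sigma_{i_a})$ over distinct indices tends to $(\int F\,d\lambda_\G\,d\nu)^p$. By the Bonferroni inequalities, this gives convergence of the generating functionals to that of $\Pi$.

For a.e.\ $(\sigma_1,\dots,\sigma_p)$, condition (R2) and continuity along the diagonal allow us to replace $\psi(x_a,x_l)$ in \eqref{eq:ta} by $\psi(\sigma_a,\sigma_l)$, with error $o(1)$. By Lemma \ref{lem:Q} we may replace $Q_n(x_a)$ by $Q(\sigma_a)$, where $Q$ is computed from $X_{p+1},\dots,X_n$, with error $o_\PP(1)$. Lemma \ref{lem:occ}(1) provides uniform integrability. So the expected sum equals
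\[
\E\int\prod_{a\le p}F\Big(t_a+\sum_{l\le p}\psi(\sigma_a,\sigma_l)+Q(\sigma_a),\sigma_a\Big)d\Lambda^{\otimes p}+o(1).
\]
If $Q$ is replaced by a fixed continuous function, the integrand is bounded, compactly supported and a.e.\ continuous. The integral then converges in probability to the required value, by Lemma \ref{lem:occ}(3) and translation invariance of $\lambda_\G$. (If $\G=\Z$, then $Q=0$ and the shifts are integers.) By Lemma \ref{lem:Q}, with probability close to one, $Q$ is uniformly close to one of finitely many fixed continuous functions. So the convergence also holds for the random $Q$, and uniform integrability concludes the proof.
\end{proof}

\section{Construction of the limit operator}\label{sec:lim}

Let $\Xi$ be admissible, and put $\mathsf t=\operatorname{diag}(t_i)$ and $R=(\mathsf t-\ii)^{-1}$. The sum $\sum\br{t_i}^{-1}$ diverges logarithmically, so we need cancellation between positive and negative $t_i$. To obtain it, we average $K$ over cells which shrink slowly as $|t_i|$ grows.

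Let $\ell(i)$ be the least integer $\ell\ge0$ with $t_i\in I_{2^\ell}$, and let $\chi_\ell$ be the coordinate projection onto $\{\ell(i)=\ell\}$. We write $\chi_{\le j}$ and $\chi_{(j,j']}$ for the corresponding sums. Put $\delta_\ell=2^{-c_0\ell/(4q+2)}$. Partition $\Sigma$ into at most $C\delta_\ell^{-q}$ cells of diameter less than $\delta_\ell$, and keep the cells of measure at least $\delta_\ell^{q+1}$. The discarded cells have total measure at most $C\delta_\ell$.

Let $P_\ell g$ be the average of $g$ on each kept cell and zero elsewhere, and let $P_\ell^\perp=1-P_\ell$. By Lemma \ref{lem:H}(2),(3) and \eqref{eq:K}, there is $c_1>0$ with
\begin{equation}\label{eq:approx}
\int\|(P_\ell^\perp h)_\sigma\|_\cH^2\,d\nu+\|(P_\ell^\perp\otimes1)K\|_{L^2(\nu\otimes\nu)}^2\le C2^{-c_1\ell}.
\end{equation}
Put $\eta=\min(c_0,c_1)/8$ and $\omega_i=2^{(1/2-\eta)\ell(i)}$. For $(g,v)\in L^2(\nu)\oplus\ell^2(\Xi)$ define the sequence
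\[
V(g,v)_i=(P_{\ell(i)}g)(\sigma_i)+\omega_iv_i.
\]
The operator $V_\ell=\chi_\ell V$ is bounded, and $V^*$ is defined on finitely supported sequences.

\begin{lemma}\label{lem:fact}
There is a real self-adjoint operator $\mathcal C$ on $L^2(\nu)\oplus\ell^2(\Xi)$ such that $(K(\sigma_i,\sigma_l))_{i,l}=V\mathcal CV^*$ and
\[
Z:=\|\mathcal C\|+\sup_\ell2^{-\ell}\|V_\ell\|^2+\sup_\ell2^{\eta\ell}\|V_\ell^*RV_\ell\|\quad\text{satisfies}\quad\E Z\le C.
\]
\end{lemma}

\begin{proof}
Split $K$ using $1=P_{\ell(i)}+P_{\ell(i)}^\perp$ in the first variable, and likewise in the second. This gives the factorization with
\[
\mathcal C=\begin{pmatrix}K&\mathcal C_1^*\\\mathcal C_1&\mathcal C_2\end{pmatrix},\quad\mathcal C_1(i,\sigma)=\frac{(P_{\ell(i)}^\perp\otimes1)K(\sigma_i,\sigma)}{\omega_i},\quad\mathcal C_2(i,l)=\frac{(P_{\ell(i)}^\perp\otimes P_{\ell(l)}^\perp)K(\sigma_i,\sigma_l)}{\omega_i\omega_l},
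\]
where kernels are identified with operators. By (M1) and \eqref{eq:approx},
\begin{equation}\label{eq:HS}
\E\|\mathcal C_1\|_{HS}^2+\E\sum_{i\ne l}\mathcal C_2(i,l)^2\le C\sum_{\ell,\ell'}2^{2\eta(\ell+\ell')-c_1\max(\ell,\ell')}<\infty.
\end{equation}
The numerator of $\mathcal C_2(i,i)$ is at most $C(\phi+P_{\ell(i)}\phi)^2(\sigma_i)$ in modulus. As $\phi\in L^4$, we get $\E\sum_i\mathcal C_2(i,i)^2\le C\sum_\ell2^{(4\eta-1)\ell}$. Thus $\E\|\mathcal C\|\le C$.

For a kept cell $\Omega$ of level $\ell$, let $n_\Omega$ be the number of points with $\ell(i)=\ell$ and $\sigma_i\in\Omega$. Let $r_\Omega$ be the sum of $(t_i-\ii)^{-1}$ over these points. For $\ell\ge1$, the set $\mathcal S_\ell=(I_{2^\ell}\setminus I_{2^{\ell-1}})\cap I_N$ has the form $I_{M'}\setminus I_M$. Therefore $\int_{\mathcal S_\ell}dt/t=0$, and $\int_{\mathcal S_\ell}dt/(t-\ii)=O(2^{-\ell})$. Apply (M2), integrate by parts, and sum over the cells. This gives
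\begin{equation}\label{eq:cells}
\E\max_\Omega\Big(2^{-\ell}\Big|\frac{n_\Omega}{\nu(\Omega)}-|\mathcal S_\ell|\Big|+\frac{|r_\Omega|}{\nu(\Omega)}\Big)\le C\delta_\ell^{-2q-1}2^{-c_0\ell}=C2^{-c_0\ell/2}.
\end{equation}
The compressions of $V_\ell^*V_\ell$ and $V_\ell^*RV_\ell$ to $L^2(\nu)$ have norms $\max n_\Omega/\nu(\Omega)$ and $\max|r_\Omega|/\nu(\Omega)$. On $\ell^2(\Xi)$, the operator $V_\ell$ has norm at most $2^{(1/2-\eta)\ell}$. Finally $\|\chi_\ell R\|\le C2^{-\ell}$. These facts bound the last two terms of $Z$, the level $\ell=0$ being covered by (M1).
\end{proof}

The next lemma is deterministic. Its constants $C_Z$ are increasing functions of $Z$.

\begin{lemma}\label{lem:res}
For $j\le j'$,
\[
\|G_{j'}-G_j\|+\|V^*(G_{j'}-G_j)\|\le C_Z2^{-\eta j},\qquad\|\br{\mathsf t}^{1/2}G_j\br{\mathsf t}^{1/2}\|\le C_Z(1+j).
\]
\end{lemma}

\begin{proof}
By the definition of $Z$,
\begin{equation}\label{eq:tails}
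\|\chi_{(j,j']}R\|\le C2^{-j},\qquad\|\chi_{(j,j']}RV\|\le C_Z2^{-j/2},\qquad\|V^*\chi_{(j,j']}RV\|\le C_Z2^{-\eta j}.
\end{equation}
Put $R_j=\chi_{\le j}R$. For any sequence $f$, the vectors $u=G_jf$ and $\xi=V^*u$ satisfy $u=R_j(f+V\mathcal C\xi)$. Hence, for every $j_0$,
\begin{equation}\label{eq:xi}
\xi=V^*\chi_{\le j_0}u+V^*\chi_{(j_0,j]}R(f+V\mathcal C\xi).
\end{equation}
Choose $j_0$, depending only on $Z$, so that the term containing $\mathcal C\xi$ has norm at most $\|\xi\|/2$. Then
\[
\|\xi\|\le C_Z\|u\|+2\|V^*\chi_{(j_0,j]}Rf\|.
\]
Since $H_j$ is self-adjoint, $\|G_j\|\le1$. So $\|V^*G_j\|\le C_Z$, and by transposition $\|G_jV\|\le C_Z$. Taking $f$ in the range of $V$ now gives $\|V^*G_jV\|\le C_Z$.

The first assertion follows from these bounds, from \eqref{eq:tails}, and from the identity
\[
G_{j'}-G_j=(1+G_jV\mathcal CV^*)(R_{j'}-R_j)(1+V\mathcal CV^*G_{j'}).
\]
The second follows from $\|\br{\mathsf t}^{1/2}R_jV\|^2\le C_Z(1+j)$ and
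\begin{equation}\label{eq:Tmat}
G_j=R_j+R_jV(\mathcal C+\mathcal CV^*G_jV\mathcal C)V^*R_j.
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
Take $\Xi=\Pi$. By Lemmas \ref{lem:fact} and \ref{lem:res}, almost surely $G_j$ converges in norm to a compact operator $G$, and $\xi=\lim V^*G_jf$ exists for every $f\in\ell^2$. Passing to the limit in \eqref{eq:xi} and using \eqref{eq:tails}, we get
\begin{equation}\label{eq:limit}
Gf=R(f+V\mathcal C\xi),\qquad\xi=\lim_{j\to\infty}V^*\chi_{\le j}Gf.
\end{equation}
If $Gf=0$, then $\xi=0$ and so $f=0$. Moreover $G-G^*=2\ii GG^*=2\ii G^*G$, because this holds for each $G_j$. Thus $1+2\ii G$ is unitary and does not have the eigenvalue $1$. By the Cayley transform, $G=(H-\ii)^{-1}$ for a self-adjoint $H$.
\end{proof}

\begin{remark}\label{rem:gap}
Deleting the points with $\ell(i)\le j$ does not increase $Z$. For the remaining configuration, \eqref{eq:tails} and \eqref{eq:Tmat} give $\|G\|\le C_Z2^{-j}$. That configuration is independent of the event that nothing was deleted, which has probability at least $e^{-C2^j}$. So for large $M$, the operator $H$ has no eigenvalue in $[-M,M]$ with probability at least $e^{-CM}$. In the GOE bulk this probability is at most $e^{-cM^2}$.
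\end{remark}

\section{Convergence of operators}

We now eliminate the vertices lying in $\X_w$. Write $A_n-\ii$ in blocks $(A_{ab})$, where block $1$ consists of the vertices of $\Xi_n$ and block $2$ of the others. Let $\widehat G_n$ be the resolvent at $\ii$ of the matrix $(t_i\delta_{il}-K(\sigma_i,\sigma_l))$ on the whole of $\Xi_n$. With probability tending to one, all $|t_i|\le Cn$, so that $\widehat G_n=G_{j'}(\Xi_n)$ for some $j'=O(\log n)$. By Proposition \ref{prop:pp} and Lemmas \ref{lem:fact} and \ref{lem:res},
\begin{equation}\label{eq:hat}
\sup_j2^{\eta j}\|\widehat G_n-G_j(\Xi_n)\|=O_\PP(1),\qquad\|\br{\mathsf t}^{1/2}\widehat G_n\br{\mathsf t}^{1/2}\|=O_\PP(\log n).
\end{equation}

\begin{prop}\label{prop:schur}
$\|(A_n-\ii)^{-1}-\widehat G_n\oplus0\|\to0$ in probability.
\end{prop}

\begin{proof}
On $\X_w$ we have $U_w^{-1}h_y=K_w(\cdot,y)/s$. Hence
\[
K_w(x,y)=h(x,y)+\int_{\X_w}\frac{h(x,z)K_w(z,y)}{s(z)}\,d\mu(z).
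\]
By \eqref{eq:Uw} and (C), the symmetric kernel $w^2K_w$ satisfies the hypotheses of Lemma \ref{lem:unif}. So with probability tending to one, uniformly in $x,y$,
\begin{equation}\label{eq:LS}
K_w(x,y)=h(x,y)+\frac1n\sum_{X_l\in\X_w}\frac{h(x,X_l)K_w(X_l,y)}{s(X_l)}+O(w^{-3}\epsilon_n).
\end{equation}
On block $2$ put $\mathsf s=\operatorname{diag}(s(X_l))$, $\mathsf h=\frac1n(h(X_i,X_l))$ and $\mathsf K=\frac1n(K_w(X_i,X_l))$. Lemma \ref{lem:unif} gives $A_{22}/n=\mathsf s-\mathsf h+O(\epsilon_n)$ in norm. The matrix $\mathsf s^{-1}+\mathsf s^{-1}\mathsf K\mathsf s^{-1}$ has norm at most $Cw^{-4}$, and by \eqref{eq:LS}
\[
n^{-1}A_{22}(\mathsf s^{-1}+\mathsf s^{-1}\mathsf K\mathsf s^{-1})=1+O(w^{-4}\epsilon_n).
\]
Thus $\|A_{22}^{-1}\|\le Cn^{-1}w^{-4}$.

For $j$ in block $1$, let $v_j=(K_w(X_l,X_j)/s(X_l))_l$. By \eqref{eq:LS}, $n^{-1}A_{22}v_j$ differs from $(h_n(X_l,X_j))_l$ by a vector of norm $O(\sqrt n\,w^{-3}\epsilon_n)$. Apply $A_{22}^{-1}$, pair with $(h_n(X_i,X_l))_l$, and use \eqref{eq:LS} again. We find that the Schur complement $A_{11}-A_{12}A_{22}^{-1}A_{21}$ has entries
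\[
(t_i-\ii)\delta_{ij}-K_w(X_i,X_j)+O(w^{-7}\epsilon_n).
\]
Write it as $\widehat G_n^{-1}+\mathsf E$. Since $w^{-7}\epsilon_n=O(n^{-1/7})$ and $|t_i|\le Cn$, Lemma \ref{lem:Kw} and (M1) give
\[
\|\br{\mathsf t}^{-1/2}\mathsf E\br{\mathsf t}^{-1/2}\|_{HS}=O_\PP(n^{-c}).
\]
Its inverse $\mathsf G$ is the first diagonal block of $(A_n-\ii)^{-1}$. By \eqref{eq:hat} and a Neumann series,
\[
\|\br{\mathsf t}^{1/2}(\mathsf G-\widehat G_n)\br{\mathsf t}^{1/2}\|=o_\PP(1).
\]
The other blocks are $-A_{22}^{-1}A_{21}\mathsf G$, its transpose, and $A_{22}^{-1}+A_{22}^{-1}A_{21}\mathsf GA_{12}A_{22}^{-1}$. By (M1), $\|A_{21}\br{\mathsf t}^{-1/2}\|_{HS}=O_\PP(\sqrt{n\log n})$. So $\|A_{22}^{-1}A_{21}\br{\mathsf t}^{-1/2}\|=O_\PP(n^{-1/4})$, and these blocks tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2),(3)]
By Proposition \ref{prop:pp} and Skorokhod's theorem, we can couple so that $\Xi_n\to\Pi$ almost surely on $\G\times\Sigma$. Match the points of $\Xi_n$ with their limits in a slowly growing window, and give the other vertices arbitrary unused labels.

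Fix $j$. The windows $I_{2^j}$ eventually contain the same labels: if $\G=\R$, no point of $\Pi$ is on the boundary, and if $\G=\Z$, matched points eventually have equal first coordinates. Approximate $K$ in $L^2(\nu\otimes\nu)$, and separately its diagonal in $L^2(\nu)$, by continuous functions. By (M1), the resulting errors in \eqref{eq:Hj} are small in probability, uniformly for large $n$. Hence $G_j(\Xi_n)\to G_j(\Pi)$ in probability. Together with \eqref{eq:hat}, Proposition \ref{prop:schur} and part (1), this proves (2).

Pass to a subsequence along which the convergence is almost sure. The resolvents are compact normal operators converging in norm, so their nonzero eigenvalues converge with multiplicities. Unit eigenvectors with bounded eigenvalues satisfy $u=(\lambda-\ii)(A_n-\ii)^{-1}u$. They are therefore relatively compact, and their limit points are eigenvectors of $H$. This proves (3).
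\end{proof}

\section{Decay of the eigenvectors}

We use the notation of Section \ref{sec:lim} with $\Xi=\Pi$. In this section constants may depend on $\Pi$ and on the eigenvector.

\begin{proof}[Proof of Theorem \ref{thm:vec}]
Let $Hu=\lambda u$ with $u\neq0$. By \eqref{eq:limit},
\begin{equation}\label{eq:eig}
(t_i-\lambda)u_i=V(g,v)_i,\qquad(g,v)=\mathcal C\xi,\qquad\xi=\lim_jV^*\chi_{\le j}u.
\end{equation}

\textit{1.} It follows that $\|\chi_\ell u\|^2\le C2^{-\ell}$. There are $O(2^j)$ points with $\ell(i)\le j$. So $\sum_{l>M}(u^*_l)^2\le C/M$, and $u_{2M}^*\le C/M$.

\textit{2.} Suppose first that $g\ne0$. Since $P_\ell g\to g$ in $L^2(\nu)$, there is $c>0$ with $\nu\{|P_\ell g|>2c\}>c$ for large $\ell$. This set is a union of kept cells. By \eqref{eq:cells} and Borel--Cantelli, it contains at least $c'2^\ell$ points of level $\ell$. At most $C2^{(1-2\eta)\ell}$ of them have $\omega_i|v_i|>c$. By \eqref{eq:eig}, the others have $|u_i|\ge c''2^{-\ell}$. Hence $\inf_MMu_M^*>0$.

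It remains to exclude $g=0$. The first component of $\mathcal CV^*\delta_l$ is $K(\cdot,\sigma_l)$, so
\begin{equation}\label{eq:g}
g=\lim_j\sum_{\ell(l)\le j}u_lK(\cdot,\sigma_l)\quad\text{in }L^2(\nu).
\end{equation}
Fix a point $i$. For an integer $L$ put
\[
f_L=(P_L^\perp\otimes1)K(\sigma_i,\cdot),\qquad v_L(l)=\omega_l^{-1}(P_{\ell(l)}^\perp f_L)(\sigma_l).
\]
Then $V(f_L,v_L)_l=f_L(\sigma_l)$. Equations \eqref{eq:eig} and \eqref{eq:g} give
\begin{equation}\label{eq:leb}
(t_i-\lambda)u_i-(P_Lg)(\sigma_i)=\lim_j\sum_{\ell(l)\le j}f_L(\sigma_l)u_l=\br{\xi,(f_L,v_L)}.
\end{equation}
Sum $\|f_L\|_2^2+\sum_{l\ne i}v_L(l)^2$ over the points $i$ of a bounded window. As in \eqref{eq:HS}, the expectation is at most $C\sum_\ell2^{2\eta\ell-c_1\max(\ell,L)}$, which is summable in $L$. So this quantity tends to zero almost surely, for every $i$. For the remaining entry,
\[
f_L(\sigma_i)=h(\sigma_i,\sigma_i)-(P_Lh_{\sigma_i})(\sigma_i)+\br{\Theta(P_L^\perp h)_{\sigma_i},h_{\sigma_i}}_\cH\longrightarrow0.
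\]
Here we used that $\sigma_i$ eventually lies in kept cells, that $h$ is continuous at $(\sigma_i,\sigma_i)$, and \eqref{eq:approx}. Thus $(f_L,v_L)\to0$, on an event of probability one which does not depend on $u$.

If $g=0$, then \eqref{eq:leb} shows that $u$ is supported on the finite set $\{t_i=\lambda\}$. This set is a single point when $\G=\R$. Now \eqref{eq:g} is a nontrivial linear relation between the corresponding functions $K(\cdot,\sigma_l)$. By hypothesis, almost surely there is no such relation.

Finally, the unit eigenvectors of $H$ with eigenvalue in $[-M,M]$ form a compact set on which $u_1^*<1$. The last assertion follows from Theorem \ref{thm:main}(3).
\end{proof}

\section{Kernels on manifolds}

We use van der Corput's sublevel estimate: if $|f^{(p)}|\ge c$ on an interval, then $\{|f|\le\delta\}$ has length at most $C\delta^{1/p}$.

\begin{proof}[Proof of Theorem \ref{thm:man}]
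\textit{1.} The standing assumptions are immediate; in case (a), condition (C) holds because an annulus of width $\delta$ has measure $O(\delta)$. The functions $d_\mu$ and $m$ are smooth, as one sees in case (a) by using normal coordinates. At a regular value, the flow of $\nabla m/|\nabla m|^2$ gives (R1), with $\nu$ the coarea measure.

In case (b), condition (R2) is clear. In case (a) it suffices to bound the measure of $\{|d-r|\le\delta\}$ in $\Sigma\times\Sigma$. Suppose that the differential of $d^2|_{\Sigma\times\Sigma}$ vanishes at a pair at distance $r$. Then the geodesic joining the two points is normal to $\Sigma$ at both ends. By the Gauss lemma and the absence of conjugate points, the mixed Hessian of $d^2$ pairs the two tangent spaces nondegenerately. These spaces are nonzero, so some derivative of order at most two is nonzero at every pair at distance $r$. The sublevel estimate gives (R2) with any $\beta\le1/2$. Under the hypothesis of part (3), we choose the exponent found there.

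We check (R3) in case (a). Let $\sigma\ne\sigma'$, and put $r'=r$ in the unnormalized model and $r'=2r$ in the symmetrized model. There is $y\in\partial B_{r'}(\sigma)$ with $d(y,\sigma')>r'$: if $d(\sigma,\sigma')\le2r'$, prolong the geodesic from $\sigma'$ through $\sigma$, and otherwise take any point. Near $y$ the function $\psi(\sigma',\cdot)$ is constant. If $\G=\Z$, then $\psi(\sigma,\cdot)$ takes each of the values $0$ and $1$ on an open set near $y$. Otherwise it is continuous and nonconstant on some connected open set near $y$. In both cases $\theta\in\G^\perp$, and by symmetry $\theta'\in\G^\perp$.

In case (b), connectedness forces $\theta k(\sigma,\cdot)+\theta'k(\sigma',\cdot)$ to be constant. Evaluation at $\sigma$ and $\sigma'$ gives $\theta=\theta'$. If $\theta\ne0$, then $\sigma'$ is the unique minimum point of $k(\sigma,\cdot)$. Since $\nu$ has no atoms, (R3) holds in both cases. Sard's theorem completes the proof of (1).

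\textit{2.} Call an eigenspace of $L_n$ good if all its unit vectors have $\sum_{j\le M}(u_j^*)^2\ge1-\epsilon$. Let $\mathsf P$ be the projection onto the sum of the good eigenspaces. Each vertex has $t_i\in[0,1)$ for an interval of energies of length $1/n$, so
\[
\frac1n\operatorname{tr}\mathsf P=\int Y_n(E)\,dE,\qquad Y_n(E)=\sum_{t_i\in[0,1)}\mathsf P_{ii}.
\]
Fix $E$ to which Theorem \ref{thm:main} applies. By part (3) of that theorem, all eigenspaces in a given bounded window are good, with probability tending to one as $n\to\infty$ and then $M\to\infty$. The spectral projections of $H$ increase to the identity as the window grows. Hence Theorem \ref{thm:main}(2) and Fatou's lemma give
\[
\lim_{M\to\infty}\liminf_n\E Y_n(E)\ge\E\,\Pi([0,1)\times\Sigma)=\nu(\Sigma).
\]
By the coarea formula, the right side has integral $1$ in $E$. So $\lim_M\liminf_n\E\operatorname{tr}\mathsf P/n=1$, and Markov's inequality concludes.

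\textit{3.} The kernel is continuous near the diagonal. By the contact hypothesis, compactness and the sublevel estimate, there is $\beta\in(0,1/2]$ with
\[
\sup_{\sigma\in\Sigma}\nu\{|d(\sigma,\cdot)-r|\le\delta\}\le C\delta^\beta.
\]
The estimates in the proof of Lemma \ref{lem:H}(3) then hold for each $\sigma$, without integration. So $\sigma\mapsto h_\sigma\in\cH$ is continuous. By \eqref{eq:K}, $K-h$ is continuous on $\Sigma\times\Sigma$.

Fix $\sigma_1$. In its component of $\Sigma$, the open sets $\{d(\sigma_1,\cdot)<r\}$ and $\{d(\sigma_1,\cdot)>r\}$ are nonempty and have dense union. By connectedness their closures share a point $y$, and $K(\cdot,\sigma_1)$ has different limits at $y$ along the two sets. For a.e.\ $\sigma_2,\dots,\sigma_p$, none of these points is at distance $r$ from $y$, so $K(\cdot,\sigma_2),\dots,K(\cdot,\sigma_p)$ are continuous at $y$. Thus $K(\cdot,\sigma_1)$ is not in their span in $L^2(\nu)$. By symmetry in the indices, the $p$ functions are linearly independent for almost every tuple.
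\end{proof}

\end{document}
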